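\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\K{\mathcal{K}}
\def\Fp{\mathcal{F}_{p}}
\def\grid{\mathcal{Q}_{\delta}}
\def\f{\mathbf{f}}
\def\g{\mathbf{g}}
\def\hf{\hat{\mathbf{f}}}
\def\e{\mathrm{e}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regret Bounds for Sequential Principal Curves:\\ A Short Proof from the Leader's Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A principal curve can be learnt from a data stream by following the perturbed leader among polygonal lines, and Guedj and Li showed that the regret after $T$ rounds is then of order $\sqrt{T}$. We give a short, self-contained proof of their theorem, for the same algorithm and the same parameters, with a smaller remainder term. It rests on one observation: in each round, the lowest score rises by at least the smaller of the leader's loss and its margin over the runner-up. No auxiliary forecaster is needed, and decreasing learning rates need no separate treatment. We also recover their fixed-rate bound for all the penalties they recommend. For arbitrary penalties we show that this bound is false as printed, and we prove a corrected one.
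\end{abstract}

\section{Introduction}

A principal curve summarizes a cloud of points by a one-dimensional object which, unlike a principal axis, is allowed to bend \citep{HS1989}. In the approach of \citet{Keg1999} and \citet{BF2012}, one looks for a polygonal line of bounded length with small squared distance to the data. \citet{GL2018} carried this problem over to data streams. Their algorithm gives each polygonal line on a lattice a complexity penalty and a random bonus, and in each round outputs the line with the best resulting score. Their main theorem \citep[Theorem~2]{GL2018} bounds its regret on every bounded sequence, with learning rates that depend neither on the data nor on the horizon. This theorem is the subject of the present note.\footnote{Statements and their numbers are those of the arXiv text. We have not compared them with the journal version \citep{LG2021}.}

\subsection{Earlier works on the perturbed leader}

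Following the perturbed leader is an idea of \citet{Han1957}, and its standard analysis is that of \citet{KV2005}. One introduces a second forecaster, which sees each observation in advance. An induction, the ``be-the-leader'' lemma, shows that this forecaster does well, and a stability lemma compares it with the real one. Recent expositions keep this plan \citep[for instance][Section~2.6]{Har2026}.
\medskip

The closest work to ours is \citet{HP2005}, who treat exactly the present algorithm for abstract experts. Their Theorem~2 bounds the loss of the second forecaster, including the correction terms created by each change of learning rate. Their Lemma~1 bounds the largest perturbation, and their Theorem~4 compares the two forecasters. \citet{GL2018} follow these steps, and then count polygonal lines by means of a lemma of \citet{Keg1999}. The argument of Hutter and Poland together with this count is the simplest earlier route to the theorem that we know.
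\medskip

A different route is due to \citet{ALST2014} and \citet{ALT2015}, who use the expected best score as a potential. They have no second forecaster. Instead, they differentiate the potential twice and bound a Bregman divergence through its Hessian, and varying rates are handled by a further lemma.

\subsection{Motivation}

Our aim is to charge the loss of the algorithm directly to the growth of the lowest score. Suppose that the leader is ahead by a margin $G$ and suffers a loss $y$. If no score ever decreases, the lowest score rises by at least $\min(y,G)$. At learning rate $\eta$, the margin dominates an exponential variable of rate $\eta$, so the expected rise is at least
\[
\int_0^y \e^{-\eta s}\,\mathrm{d}s\ \geq\ y-\frac{\eta y^2}{2}.
\]
If the lowest score starts at zero, its rises add up to at most the final score of any fixed line, and this is a regret bound. This one step replaces both the be-the-leader lemma and the comparison of two forecasters. A common shift of the scores makes them nondecreasing even when the rate varies, so there are no correction terms to estimate. Finally, a geometric series replaces K\'egl's lemma. No outside result is used.
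\medskip

Several ingredients are borrowed. That memoryless noise tends to give the leader a wide margin is the idea behind the stability lemma of \citet{KV2005}, and the tail inequality we use for it appears in the proof of Theorem~4 of \citet{HP2005}. Telescoping the best score underlies both routes above. The bound on the largest perturbation is Lemma~1 of \citet{HP2005}, which we reprove by the positive-part device of \citet{LR1976}. Our shift imitates the use of nonnegative regularizers in adaptive online learning \citep{McM2017}, and our count is a standard generating-function argument. What we add is the use of the truncated margin $\min(y,G)$ on shifted scores, which makes the intermediate lemmas unnecessary.
\medskip

Section~\ref{sec:notation} fixes the setting, Section~\ref{sec:bounds} states the bounds and compares them with the original ones, and Section~\ref{sec:proofs} proves them. The locally greedy variant of \citet[Algorithm~3 and Theorem~3]{GL2018} is a different procedure and is not considered here.

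\section{Notation}\label{sec:notation}

The data $x_1,\dots,x_T$ form a deterministic sequence in the closed Euclidean ball $B(0,\sqrt{d}R)$ of $\R^d$. Let $\grid$ be the intersection of this ball with a lattice of spacing $\delta>0$, that is, with $\delta\Z^d$ or a translate of it. Given $L>0$ and an integer $p\geq1$, let $\Fp$ be the finite set, assumed nonempty, of polygonal lines $\f$ with vertices in $\grid$, length at most $L$, and number of segments $\K(\f)\in\{1,\dots,p\}$. The loss and the cumulative loss of $\f$ are
\[
\Delta(\f,x)=\inf_s\|\f(s)-x\|_2^2,\qquad C_t(\f)=\sum_{s=1}^t\Delta(\f,x_s),\qquad C_0(\f)=0.
\]
The ball is convex, so it contains every line of $\Fp$, and
\[
0\leq\Delta(\f,x_t)\leq c_0:=d(2R+\delta)^2 .
\]
For a penalty $h:\Fp\to\R^+$ and a rate $\eta>0$, put
\[
u=\sum_{\f\in\Fp}\e^{-h(\f)},\qquad
S_{T,h,\eta}=\min_{\f\in\Fp}\left\{C_T(\f)+\frac{h(\f)}{\eta}\right\}.
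\]

\begin{algorithm}[ht]
\caption{The perturbed leader among polygonal lines \citep{GL2018}}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: a penalty $h$ and deterministic rates $\eta_0\geq\eta_1\geq\dots\geq\eta_T>0$
\State Draw independent variables $z_\f$, $\f\in\Fp$, with density $\e^{-z}$ on $(0,\infty)$
\State \textbf{For} $t=1,\dots,T$, output
\[
\hf_t\in\argmin_{\f\in\Fp}\left\{C_{t-1}(\f)+\frac{h(\f)-z_\f}{\eta_{t-1}}\right\}
\]
and suffer the loss $\Delta(\hf_t,x_t)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} covers Algorithms~1 and~2 of \citet{GL2018}: in both, the sum $\sum_{s=0}^{t-1}\Delta_{\f,s}$ that they minimize telescopes to the criterion above. Ties have probability zero, and all expectations are over the variables $z_\f$.

\section{Regret bounds for fixed and decreasing learning rates}\label{sec:bounds}

We begin with a fixed rate.

\begin{theo}\label{thm:fixed}
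Let $h$ be any penalty, let $\eta_t=\eta>0$ for all $t$, and put $\kappa=c_0\eta/(1-\e^{-c_0\eta})$. Then $1\leq\kappa\leq1+c_0\eta$, and Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:fixed}
\sum_{t=1}^T\E\left[\Delta(\hf_t,x_t)\right]\leq\kappa\left(S_{T,h,\eta}+\frac{\ln u}{\eta}\right).
\end{equation}
If $c_0\eta\ln u\leq1$, and in particular if $u\leq 1$, it follows that
\begin{equation}\label{eq:printed}
\sum_{t=1}^T\E\left[\Delta(\hf_t,x_t)\right]\leq\big(1+c_0(\e-1)\eta\big)S_{T,h,\eta}+\frac{1+\ln u}{\eta}.
\end{equation}
\end{theo}

The constants in \eqref{eq:fixed} are those that \citet{FS1997} obtain for exponential weights. Inequality \eqref{eq:printed} is Theorem~1 of \citet{GL2018}. The penalties they recommend, in their condition~(3), have $u\leq1/\e$ and are therefore covered. They state \eqref{eq:printed}, however, for every $h$ and every $\eta\leq1/c_0$, and in that generality it is false.

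\begin{prop}\label{prop:false}
There exist $d,R,\delta,p,L$, a data sequence, a positive penalty $h$ and a rate $\eta\leq1/c_0$ for which \eqref{eq:printed} fails.
\end{prop}

The remedy is to let the factor $1+c_0(\e-1)\eta$ multiply both terms of \eqref{eq:printed}. That version holds for every $h$ by \eqref{eq:fixed}, because $h(\f)+\ln u\geq0$ for all $\f$.
\medskip

For the next two results the penalty is affine in the number of segments:
\begin{equation}\label{eq:penalty}
h(\f)=c_1\K(\f)+c_2L+c_3,\qquad c_1\geq d+1,\quad c_2\geq\frac{\sqrt d}{\delta},\quad c_3\geq\ln|\grid| .
\end{equation}
We write $H=c_1p+c_2L+c_3$, so that $h\leq H$. Lemma~\ref{lem:count} below shows that \eqref{eq:penalty} implies $u\leq1$. It also shows that \eqref{eq:penalty} allows the constants of \citet{GL2018}, and hence any larger ones. With $V_d$ the volume of the unit ball of $\R^d$, these constants are
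\begin{equation}\label{eq:constants}
c_1=\ln(8p\e V_d)+3d^{3/2}-d,\qquad
c_2=\frac{\ln2}{\delta\sqrt d}+\frac d\delta,\qquad
c_3=d\ln\frac{\sqrt d(2R+\delta)}{\delta}.
\end{equation}
Tuning the rate in hindsight gives their Corollary~1.

\begin{coro}\label{cor}
Assume \eqref{eq:penalty}. Let $C^\star=\min_\f C_T(\f)$ and $A=c_0(\e-1)C^\star$, and use the fixed rate $\eta=\min\{1/c_0,\sqrt{H/A}\}$, where $H/0=\infty$. Then
\[
\sum_{t=1}^T\E\left[\Delta(\hf_t,x_t)\right]\leq\min_{\f\in\Fp}\left\{C_T(\f)+\sqrt{Ah(\f)}\right\}+\sqrt{AH}+c_0(\e-1)H .
\]
\end{coro}

\begin{proof}
Write $S=S_{T,h,\eta}$. Since $u\leq1$, the left side is at most $\kappa S$. Moreover $S\leq C^\star+H/\eta$ and $c_0\eta C^\star\leq\sqrt{AH}$. If $\eta=\sqrt{H/A}$, use $\kappa S\leq S+c_0\eta C^\star+c_0H$ and $h(\f)/\eta\leq\sqrt{Ah(\f)}$. If $\eta=1/c_0$, use $\kappa S\leq C^\star+c_0\eta C^\star+\kappa c_0H$ and $\kappa=\e/(\e-1)\leq\e-1$.
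\end{proof}

The main theorem requires no such hindsight.

\begin{theo}\label{thm:main}
Assume \eqref{eq:penalty}, and let
\[
\eta_0=\frac{\sqrt H}{c_0\sqrt{\e-1}},\qquad\eta_t=\frac{\eta_0}{\sqrt t}\quad(t\geq1).
\]
For every $T\geq1$ and all $x_1,\dots,x_T\in B(0,\sqrt dR)$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\E\left[\Delta(\hf_t,x_t)\right]\leq
\min_{\f\in\Fp}\left\{C_T(\f)+c_0\sqrt{(\e-1)Th(\f)}\right\}+c_0\sqrt{\frac{TH}{\e-1}} .
\]
\end{theo}

Theorem~2 of \citet{GL2018} has the same minimum, taken first over the lines with $k$ segments and then over $k$. Its last term is $2c_0\sqrt{(\e-1)TH}$, which is $2(\e-1)\approx3.4$ times ours. Their statement therefore follows in full. Note that the first rounds have $c_0\eta_{t-1}>1$, which the hypothesis of their Lemma~2 excludes. The proof below puts no upper limit on the rates.

\section{Proofs}\label{sec:proofs}

The first lemma is the whole analysis of the algorithm. It uses only that the losses are nonnegative.

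\begin{lem}\label{lem:margin}
For any penalty and any nonincreasing rates, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:key}
\sum_{t=1}^T\E\left[\int_0^{\Delta(\hf_t,x_t)}\e^{-\eta_{t-1}s}\,\mathrm{d}s\right]\leq S_{T,h,\eta_T}+\frac{\ln u}{\eta_T}.
\end{equation}
\end{lem}

\begin{proof}
Let $W=\max_\g\,(z_\g-h(\g))$, and define the scores and their minimum by
\[
X_t(\f)=C_t(\f)+\frac{h(\f)-z_\f+W}{\eta_t},\qquad M_t=\min_\f X_t(\f).
\]
Then $M_0=0$, and $\hf_t$ minimizes $X_{t-1}$. The numerators are nonnegative, so $X_t(\f)\geq X_{t-1}(\f)+\Delta(\f,x_t)$ for every $\f$. Let $G_t=\min_{\g\neq\hf_t}X_{t-1}(\g)-M_{t-1}$ be the leader's margin, with $\min\emptyset=\infty$. After round $t$, the score of $\hf_t$ is at least $M_{t-1}+\Delta(\hf_t,x_t)$, and every other score is at least $M_{t-1}+G_t$. Hence
\begin{equation}\label{eq:rise}
\min\big\{\Delta(\hf_t,x_t),G_t\big\}\leq M_t-M_{t-1}.
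\end{equation}

Fix $\f$. As $W$ cancels in differences of scores, $\min_{\g\neq\f}X_{t-1}(\g)-X_{t-1}(\f)=(z_\f-a)/\eta_{t-1}$, where $a$ depends only on $(z_\g)_{\g\neq\f}$. Ties aside, $\hf_t=\f$ exactly when this quantity is positive, and it then equals $G_t$. For any fixed $a$, of either sign, and any $y\geq0$, we have $\P(z_\f>a+y)\geq\e^{-y}\,\P(z_\f>a)$. Conditioning on $(z_\g)_{\g\neq\f}$ therefore gives
\[
\e^{-\eta_{t-1}s}\,\P\big(\hf_t=\f\big)\leq\P\big(\hf_t=\f,\ G_t>s\big),\qquad s\geq0 .
\]
Integrate over $0\leq s\leq\Delta(\f,x_t)$ and sum over $\f$. This shows that the $t$-th term of \eqref{eq:key} is at most $\E[\min\{\Delta(\hf_t,x_t),G_t\}]$. By \eqref{eq:rise}, the sum of these terms is at most
\[
\E[M_T]\leq\min_\f\E[X_T(\f)]=S_{T,h,\eta_T}+\frac{\E[W]-1}{\eta_T}.
\]
Finally, $\E[(z_\g-b)_+]\leq\e^{-b}$ for every real $b$, so that
\[
\E[W]\leq\ln u+\sum_\g\E\big[(z_\g-h(\g)-\ln u)_+\big]\leq\ln u+1.\qedhere
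\]
\end{proof}

The second lemma is the count of polygonal lines.

\begin{lem}\label{lem:count}
Under \eqref{eq:penalty} we have $u\leq1$. The constants \eqref{eq:constants} satisfy \eqref{eq:penalty}.
\end{lem}

\begin{proof}
A line with $k$ segments is determined by its first vertex, for which there are at most $\e^{c_3}$ choices, and by its steps $\delta m_1,\dots,\delta m_k$ with $m_i\in\Z^d$. These satisfy $\sum_i\|m_i\|_1\leq\sqrt dL/\delta\leq c_2L$. Since $\sum_{j\in\Z}\e^{-|j|}=(\e+1)/(\e-1)\leq\e$,
\[
u\leq\sum_{k\geq1}\e^{-c_1k}\sum_{m\in\Z^{dk}}\e^{-\|m\|_1}\leq\sum_{k\geq1}\e^{(d-c_1)k}\leq\sum_{k\geq1}\e^{-k}\leq1 .
\]

Now take the constants \eqref{eq:constants}. The unit ball contains $[0,1/\sqrt d]^d$, so $\ln V_d\geq-d\ln\sqrt d\geq-d^{3/2}$ and $c_1\geq1+2d^{3/2}-d\geq d+1$. Clearly $c_2\geq\sqrt d/\delta$. Counting coordinate by coordinate, $|\grid|\leq(2\sqrt dR/\delta+1)^d\leq\e^{c_3}$.
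\end{proof}

Each theorem now comes from a lower bound on the integral in \eqref{eq:key}.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The function $y\mapsto\int_0^y\e^{-\eta s}\,\mathrm{d}s$ is concave, so on $[0,c_0]$ it lies above its chord $y\mapsto y/\kappa$. Thus \eqref{eq:key} gives \eqref{eq:fixed}. With $x=c_0\eta$, we have $1\leq\kappa=x+x/(\e^x-1)\leq x+1$. If $x\ln u\leq1$, then $(\kappa-1)\ln u\leq1$ whatever the sign of $\ln u$, and \eqref{eq:printed} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\e^{-\eta s}\geq1-\eta s$, we have $\int_0^y\e^{-\eta s}\,\mathrm{d}s\geq y-\eta c_0^2/2$ for $0\leq y\leq c_0$. Lemmas~\ref{lem:margin} and~\ref{lem:count} then give, for every $\f\in\Fp$,
\[
\sum_{t=1}^T\E\left[\Delta(\hf_t,x_t)\right]\leq C_T(\f)+\frac{h(\f)}{\eta_T}+\frac{c_0^2}{2}\sum_{t=0}^{T-1}\eta_t .
\]
As $h(\f)\leq H$, the second term is at most $c_0\sqrt{(\e-1)Th(\f)}$. The third is at most
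\[
\frac{c_0^2\eta_0}{2}\left(2+\int_1^T\frac{\mathrm{d}s}{\sqrt s}\right)=c_0^2\eta_0\sqrt T=c_0\sqrt{\frac{TH}{\e-1}}.\qedhere
\]
\end{proof}

This completes the proof of the regret bounds. It remains to give the counterexample, on which none of them depends.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $n\geq2$. Take $d=p=n$, $R=1/\sqrt n$, $L=2n$ and the lattice $\delta\Z^n$ with $\delta=1/n$. Then $c_0=(2+1/\sqrt n)^2\leq9$, so $\eta=1/9$ is admissible. The grid $\grid$ contains $0$ and the standard basis vectors $v_1,\dots,v_n$. Let $\f_i\in\Fp$ be the line that starts at $0$ and visits the $v_k$ with $k\neq i$ in order. It contains $0$ and lies in the hyperplane orthogonal to $v_i$. Hence $\Delta(\f_i,v_i)=1$, while $\Delta(\f_i,v_k)=0$ for $k\neq i$.

Let the data be $m$ copies of $v_1$, then $m$ copies of $v_2$, and so on up to $v_{n-1}$. Put $h(\f_i)=1$ for all $i$, and $h=m$ on the rest of $\Fp$. We let $m\to\infty$ with $n$, and hence $\Fp$, fixed. Since $C_T(\f_n)=0$, we have $S_{T,h,\eta}=1/\eta$. Also $u\to n/\e$. The right side of \eqref{eq:printed} thus has a limit, which is at most $(\e+\ln n)/\eta$.

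Fix $i<n$ and $j\geq0$, and consider round $t=(i-1)m+j+1$ for $m>j$, in which $x_t=v_i$. The criterion of Algorithm~\ref{alg} equals $j+(1-z_{\f_i})/\eta$ for $\f_i$, and $(1-z_{\f_k})/\eta$ for $\f_k$ with $k>i$. For every other line it tends to infinity with $m$. Therefore
\[
\E\left[\Delta(\hf_t,x_t)\right]\geq\P\big(\hf_t=\f_i\big)\longrightarrow
\P\Big(z_{\f_i}>\eta j+\max_{k>i}z_{\f_k}\Big)=\frac{\e^{-\eta j}}{n-i+1},
\]
where the equality follows from memorylessness and symmetry. By Fatou's lemma for the sum over $(i,j)$, the lower limit of the left side of \eqref{eq:printed} is at least
\[
\sum_{i=1}^{n-1}\sum_{j\geq0}\frac{\e^{-\eta j}}{n-i+1}\geq\frac{\ln n-1}{1-\e^{-\eta}} .
\]
Because $1-\e^{-\eta}<\eta$, this exceeds $(\e+\ln n)/\eta$ once $n$ is large. For such an $n$, inequality \eqref{eq:printed} fails for all large $m$.
\end{proof}

\end{document}
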